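# A Corrected Bias and Variance Expansion for an Adaptive Semiparametric Estimator, with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Lin estimate the nonparametric component $g$ of a partially linear model by multiplying an $M$-term series fit by a local factor with bandwidth $h$. Their main theorem gives expansions of the bias and the variance. We show that both expansions are false under the stated hypotheses. We then prove them under additional conditions: $g(t)\ne0$, a nonnegative kernel, $nh\ge1$, $h^2M^3=O(1)$, bounded covariates, moments of all orders, a stable and uniformly accurate series fit, and an estimator of the linear part with small bias and small covariance with each error. The proof rests on one exact identity, which writes the estimator as a linear smoother plus a product of two small factors.

*Key words and phrases.* Partially linear model, multiplicative adjustment, series estimation, twicing, counterexample.

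## 1. Introduction

Partially linear regression combines a linear predictor with an unknown smooth curve; Härdle, Liang and Gao (2000) survey the subject. We work with the fixed design model

$$Y_i=x_i^\tau\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $0\le t_1<\dots<t_n\le1$ and the errors are i.i.d. with mean zero and variance $\sigma^2$.

One way to estimate a curve is to multiply a pilot estimate by a local correction. Hjort and Glad (1995) and Naito (2004) did this for densities, and Glad (1998) for regression. Wang and Lin apply local $L_2$-fitting to a series pilot in (1.1). Their Theorem 3.1 asserts that the resulting estimator has the variance of a kernel smoother and a bias governed by the tail of the series. They first treat a nonrandom pilot, then expand a random ratio and evaluate the resulting products of sums. The variance calculation is omitted.

That theorem cannot be proved at its stated strength, because it is false. We give counterexamples to both of its conclusions. We then recover both conclusions under the extra hypotheses listed in the abstract and made precise in Section 3. Our positive result is therefore narrower than the original claim.

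The proof uses the fact that the adjustment reproduces its own pilot. The estimator is thus exactly the pilot plus a weighted mean of residuals. Replacing the weights by nonrandom ones leaves a linear smoother and a single remainder, and one $L_2$ bound on that remainder serves for both bias and variance. No Taylor expansion of the ratio is needed.

Adding smoothed residuals to a fit is the twicing of Tukey (1977). The closest analysis we know is that of Hengartner, Matzner-Løber, Rouvière and Burr (2009), for a multiplicatively corrected local linear smoother. They also centre the pilot at its noiseless version, and they assume a positive regression function and an oversmoothed pilot. Their moments are computed after a modification on an event of vanishing probability, whereas ours are those of the estimator itself. The variance inflation in our second example has a counterpart for densities in Jones, Linton and Nielsen (1995).

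Section 2 defines the estimator and Section 3 states the corrected theorem. The counterexamples are in Section 4 and the proofs in Section 5.

## 2. The Estimation Procedure

Let $p_1,p_2,\dots$ be orthonormal on $[-1,1]$, each with integral zero, and let $P_M=(p_1,\dots,p_M)^\tau$. Assume that $\sum_jP_M(t_j)P_M^\tau(t_j)$ is positive definite. The least squares fit to a vector $y\in\mathbb R^n$ is the function $\ell(u)^\tau y$, where

$$\ell_i(u)=P_M^\tau(u)\Big(\sum_{j=1}^nP_M(t_j)P_M^\tau(t_j)\Big)^{-1}P_M(t_i).$$

The hat matrix $H$ has columns $\ell(t_1),\dots,\ell(t_n)$. It is symmetric, and $H\ell(u)=\ell(u)$.

Fix $t\in(0,1)$. For a kernel $K$ and a bandwidth $h$, write

$$I=[t-h,t+h],\qquad K_h(u)=\frac1hK\Big(\frac{u-t}h\Big),\qquad \langle v\rangle=\int_IK_h(u)v(u)\,du.$$

Put $s_0=0$, $s_n=1$ and $s_i=(t_i+t_{i+1})/2$ for $0<i<n$. We identify a data vector $y$ with the step function equal to $y_i$ on the cell $A_i=(s_{i-1},s_i]$.

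Given an estimator $\hat\beta$, let $Z_i=Y_i-x_i^\tau\hat\beta$. The pilot is $G(u)=\ell(u)^\tau Z$, and the estimator (2.4) of Wang and Lin is

$$\hat g_n(t)=G(t)\frac{\langle GZ\rangle}{\langle G^2\rangle}. \tag{2.1}$$

A ratio with zero denominator is taken to be zero.

## 3. Asymptotic Behavior

The hypotheses of Wang and Lin are in force throughout. The design satisfies $\int_0^{t_i}\varphi=(i-1/2)/n$ for a positive Lipschitz density $\varphi$ on $[0,1]$. The kernel is Lipschitz with support $[-1,1]$, $\int K=1$ and $\int uK(u)du=0$. We write $J_K=\int K^2$ and $\sigma_K^2=\int u^2K(u)du$. Further, $h=O(n^{-\nu})$, $M\to\infty$ and $M=O(n^\delta)$, with $\nu,\delta\in(0,1)$. The functions $p_k$ and $g=\sum_k\theta_kp_k$ are twice continuously differentiable on $(0,1)$. Finally, with $e_M=\sum_{k>M}\theta_kp_k$:

(i) For $j=0,1,2$, $M^{\gamma_j}e_M^{(j)}$ converges pointwise on $(0,1)$ to a function $\epsilon_j\not\equiv0$, where $\gamma_2\le\gamma_1\le\gamma_0$ and $\gamma_0>0$.

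(ii) $E|\hat\beta-\beta|^2=O(n^{-1})$.

Here $|\cdot|$ is the Euclidean norm. Their theorem asserts that these hypotheses imply

$$\mathrm{Bias}(\hat g_n(t))=\tfrac12h^2\sigma_K^2M^{-\gamma_2}\epsilon_2(t)+o(h^2M^{-\gamma_2})+O(M^{1-\gamma_0})+O(M/n), \tag{3.1}$$

$$\mathrm{Var}(\hat g_n(t))=\frac{\sigma^2J_K}{nh\varphi(t)}+O(n^{-1})+O(n^{-2}h^{-2}). \tag{3.2}$$

We add the following conditions, for all large $n$.

(a) $g(t)\neq0$, $K\ge0$, $nh\ge1$ and $hM=O(1)$.

(b) The $x_i$ are uniformly bounded. For every $q\ge2$, $E|\varepsilon_1|^q<\infty$ and $E|\hat\beta-\beta|^q=O(n^{-q/2})$.

(c) For $j=0,1,2$, $|\ell^{(j)}(u)|^2=O(M^{2j+1}/n)$ uniformly in a fixed neighborhood of $t$. For some constant $C$, every $v$ in the span of $p_1,\dots,p_M$ satisfies $v(t)^2\le n^C\langle v^2\rangle$.

(d) $\gamma_0\ge3/2$, $\sup_{[0,1]}|e_M|=O(M^{-\gamma_0})$ and $\sup_I|e_M'|=O(1)$.

(e) $h^2M^3=O(1)$ and $\sup_{u\in I}|M^{\gamma_2}e_M''(u)-\epsilon_2(t)|\to0$.

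The first part of (c) is of a kind usual in series estimation (Newey, 1997). It holds if $p_k^{(j)}=O(k^j)$ uniformly near $t$ and the eigenvalues of $n^{-1}\sum_iP_M(t_i)P_M^\tau(t_i)$ stay away from zero. The second part controls (2.1) on the rare event that the pilot is inaccurate. Section 4 gives a model with the cosine basis that satisfies all the conditions and has $\epsilon_2(t)\ne0$.

Let $\kappa_n=\max_i|\mathrm{Cov}(\hat\beta,\varepsilon_i)|$.

**Theorem 3.1** *Under the hypotheses of Wang and Lin and conditions (a)–(e),*

$$\mathrm{Bias}(\hat g_n(t))=\tfrac12h^2\sigma_K^2M^{-\gamma_2}\epsilon_2(t)+o(h^2M^{-\gamma_2})+O\big(M^{1/2-\gamma_0}+M/n+|E\hat\beta-\beta|\big),$$

$$\mathrm{Var}(\hat g_n(t))=\frac{\sigma^2J_K}{nh\varphi(t)}+O\big(n^{-1}+n^{-2}h^{-2}+\kappa_n\big).$$

The original formulas follow at once when the two terms involving $\hat\beta$ are small.

**Corollary 3.1** *If, in addition, $|E\hat\beta-\beta|=O(M/n)$ and $\kappa_n=O(1/n)$, then (3.1) and (3.2) hold.*

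We make two comments on the scope of these results.

(A) Section 4 shows that neither $g(t)\neq0$ nor $h^2M^3=O(1)$ can be dropped, and that the term $|E\hat\beta-\beta|$ cannot be removed. We do not claim that the other added conditions are necessary.

(B) The displayed bias term comes from $\langle e_M\rangle-e_M(t)$, which is $O(M^{-\gamma_0})$ by (d). It is thus absorbed by the remainder, so the expansion does not determine an optimal bandwidth. We make no claim about the rates that Wang and Lin deduce from their theorem.

## 4. Counterexamples

In both examples $t=1/2$, $\varphi\equiv1$, $K(u)=\frac34(1-u^2)_+$, and the errors are standard normal. We take

$$M=\lfloor n^{1/5}\rfloor,\qquad h=n^{-\nu}\quad(1/5\le\nu\le1/2),\qquad \theta_k=k^{-5}\{\cos(k\pi/2)+\sin(k\pi/2)\},$$

$$x_i=1+(-1)^i,\qquad \hat\beta=\frac1n\sum_{i=1}^n(-1)^iY_i+\lambda n^{-1/2},\qquad\lambda\in\{0,1\}.$$

Section 5 verifies that both examples satisfy all the hypotheses of Wang and Lin, with $\gamma_j=4-j$. They also satisfy (a)–(d), except that $g(t)=0$ in Example 1, and they satisfy (e) exactly when $\nu\ge3/10$.

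**Example 1.** Let $p_k(u)=\sin(2\pi ku)$. Every $p_k$ vanishes at $1/2$, so $G(1/2)=0$ and $\hat g_n(1/2)=0$ for every sample. The variance is zero, whereas (3.2) makes it asymptotic to $3/(5nh)$.

**Example 2.** Let $p_k(u)=\cos(\pi ku)$, so that $g(1/2)=\sum_{k\text{ even}}k^{-5}>0$. We shall prove that

$$\mathrm{Bias}(\hat g_n(1/2))=-\lambda n^{-1/2}+o(n^{-1/2}), \tag{4.1}$$

$$\mathrm{Var}(\hat g_n(1/2))=\frac{J_K}{nh}+\frac{D_n}n+O(n^{-1}),\qquad D_n\asymp h^2M^3. \tag{4.2}$$

The right side of (3.1) is $O(n^{-3/5})$, so (3.1) fails for $\lambda=1$. Formula (3.2) fails whenever $\nu<3/10$, and for $\nu=1/5$ even its leading constant is wrong. For $\lambda=0$ and $\nu\ge3/10$, all the conditions of Corollary 3.1 hold.

## 5. Proofs

We take $n$ large, write $\lesssim$ for inequality up to a constant independent of $n$, and let $\|\cdot\|_q$ denote the $L_q$ norm of a random variable. Put

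$$r=(M/n)^{1/2},\qquad\Delta=\hat\beta-\beta,\qquad z_i=g(t_i),\qquad f(u)=\ell(u)^\tau z.$$

Thus $f$ is the pilot computed from noiseless data. By (a), $r\lesssim(nh)^{-1/2}\le1$.

For $v$ in the span of $p_1,\dots,p_M$, define $a_v(u)=v(t)v(u)/\langle v^2\rangle$. Then $\langle a_vv\rangle=v(t)$; by (c), this also holds when $\langle v^2\rangle=0$. Consequently

$$\hat g_n(t)=\langle a_GZ\rangle=G(t)+\langle a_G(Z-G)\rangle.$$

Replacing $a_G$ by the nonrandom function $a=a_f$ gives the basic identity

$$\hat g_n(t)=c^\tau Z+R,\qquad R=\langle(a_G-a)(Z-G)\rangle, \tag{5.1}$$

where $c=w+d$, $w_i=\int_{A_i}K_ha$ and $d=\ell(t)-\langle a\ell\rangle$.

We first note two properties of $f$. Least squares reproduces $g-e_M$, so $f=g-e_M+\ell^\tau e$, where $e=(e_M(t_i))_{i\le n}$. By (c), (d) and the Cauchy–Schwarz inequality, $|(\ell^{(j)})^\tau e|\lesssim M^{j+1/2-\gamma_0}$ on $I$. Hence

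$$\sup_I|f-g|\lesssim M^{1/2-\gamma_0},\qquad\sup_I|f'|\lesssim1. \tag{5.2}$$

Since $g(t)\ne0$, it follows that $f/f(t)$, and therefore $a$, equals $1+O(h)$ uniformly on $I$.

**Lemma 5.1** *Under (a)–(d), $\sum_i|w_i|\lesssim1$, $|d|\lesssim(h+h^2M^2)r$, and*

$$|w|^2=\frac{J_K}{nh\varphi(t)}+O(n^{-1}+n^{-2}h^{-2}),\qquad |c|^2-|w|^2=(2Hw+d)^\tau d=O\Big(\frac{1+h^2M^3}n\Big).$$

*Proof.* Let $k_i=\int_{A_i}K_h\ge0$. Then $\sum k_i=1$ and $w_i=k_i\{1+O(h)\}$. There are $O(nh)$ cells meeting $I$, each of length $|A_i|=\{1+O(h)\}/(n\varphi(t))$. Since $K$ is Lipschitz,

$$|A_i|\int_{A_i}K_h^2-k_i^2=\frac12\int_{A_i}\int_{A_i}\{K_h(u)-K_h(s)\}^2\,du\,ds\lesssim(nh)^{-4}.$$

Summing over these cells gives the formula for $|w|^2$.

Next, $d=\ell(t)-\langle\ell\rangle-\langle(a-1)\ell\rangle$. Taylor's formula, $\int uK(u)du=0$ and (c) give the bound on $|d|$. Finally, $Hd=d$ gives $w^\tau d=(Hw)^\tau d$, and $|Hw|=|\sum_iw_i\ell(t_i)|\lesssim r$. ∎

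**Lemma 5.2** *Under (a)–(d),*

$$\|R\|_2\lesssim hMr\,\{(nh)^{-1/2}+M^{1/2-\gamma_0}\}.$$

*Proof.* Define

$$\|v\|_*=|v(t)|+\int_I|v'|,\qquad S(y)=\sup_J\Big|\int_JK_hy\Big|,$$

where $J$ ranges over the subintervals of $I$. Writing $v(u)=v(t)+\int_t^uv'$ shows that $\sup_I|v|\le\|v\|_*$ and, by Fubini's theorem, that $|\langle vy\rangle|\le\|v\|_*S(y)$. Thus

$$|R|\le\|a_G-a\|_*\,S(Z-G). \tag{5.3}$$

We use the following form of the Doob and Marcinkiewicz–Zygmund inequalities (see Gut, 2005): for $q\ge2$ and nonrandom $y\in\mathbb R^n$,

$$\Big\|\max_{m\le n}\Big|\sum_{i\le m}y_i\varepsilon_i\Big|\Big\|_q\le C_q\|\varepsilon_1\|_q\,|y|. \tag{5.4}$$

Since $Z_i-z_i=\varepsilon_i-x_i^\tau\Delta$ and $|\sum y_ix_i|\lesssim\sqrt n\,|y|$, condition (b) gives $\|y^\tau(Z-z)\|_q\lesssim|y|$. Let $N=G-f=\ell^\tau(Z-z)$ and $V=\int_I|N'|$. By (c) and Minkowski's inequality,

$$\|N(t)\|_q\lesssim r,\qquad\|V\|_q\lesssim hMr\lesssim r. \tag{5.5}$$

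*The first factor in (5.3).* We have $a_v=\Phi(v/v(t))$ when $v(t)\neq0$, where $\Phi(F)=F/\langle F^2\rangle$. The map $\Phi$ is Lipschitz for $\|\cdot\|_*$ on the ball $\|F-1\|_*\le1/2$, with an absolute constant. Indeed, on that ball $\langle F^2\rangle\ge1/4$ and $|\langle F_1^2\rangle-\langle F_2^2\rangle|\le3\|F_1-F_2\|_*$.

Let $\Omega=\{|N(t)|+V\le|g(t)|/8\}$. On $\Omega$, (5.2) gives $|G(t)|\ge|g(t)|/2$ and $\int_I|G'|\le|g(t)|/4$. So $G/G(t)$ lies in the ball, as does $f/f(t)$. Therefore, on $\Omega$,

$$\|a_G-a\|_*\lesssim\int_I\Big|\frac{N'}{G(t)}-\frac{N(t)f'}{G(t)f(t)}\Big|\lesssim V+h|N(t)|.$$

The right side has $L_4$ norm $O(hMr)$.

*The second factor.* We have

$$S(Z-G)\lesssim S(\varepsilon)+|\Delta|+\sup_I|z-f|+|N(t)|+V.$$

A primitive of $K_h\varepsilon$ is monotone on each cell, so $S(\varepsilon)\le2\max_m|\sum_{i\le m}k_i\varepsilon_i|$. Also $\sum k_i^2\lesssim(nh)^{-1}$ and $\sup_I|z-g|\lesssim1/n$. By (5.2), (5.4) and (5.5),

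$$\|S(Z-G)\|_4\lesssim(nh)^{-1/2}+M^{1/2-\gamma_0}.$$

Hölder's inequality now gives the asserted bound for $\|R1_\Omega\|_2$.

*The complement of $\Omega$.* By Cauchy–Schwarz and (c), $\langle|a_G|\rangle\le n^{C/2}$. Hence $|R|\lesssim(1+n^{C/2})\sup_I|Z-G|$, and $\|R\|_4$ is at most a fixed power of $n$. By (5.5) and Markov's inequality, $P(\Omega^c)\lesssim r^q\lesssim n^{-q(1-\delta)/2}$ for every $q$. Taking $q$ large gives

$$\|R1_{\Omega^c}\|_2\le\|R\|_4P(\Omega^c)^{1/4}\lesssim n^{-3/2}\le hMr(nh)^{-1/2}.\qquad∎$$

**Proof of Theorem 3.1** With $b=\sum_ic_ix_i$, identity (5.1) reads

$$\hat g_n(t)=c^\tau z+c^\tau\varepsilon-b^\tau\Delta+R.$$

Here $c^\tau z=f(t)+\langle a(z-f)\rangle$. On $I$ we have $f=g-e_M+O(M^{1/2-\gamma_0})$, $z=g+O(1/n)$ and $a=1+O(h)$. Lemma 5.2 gives $|ER|\lesssim M/n+M^{1/2-\gamma_0}$. Therefore

$$\mathrm{Bias}(\hat g_n(t))=\langle e_M\rangle-e_M(t)-b^\tau E\Delta+O(M^{1/2-\gamma_0}+M/n). \tag{5.6}$$

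The two lemmas show that $\|c^\tau\varepsilon\|_2$ and $\|R\|_2$ are $O((nh)^{-1/2})$. Since $\gamma_0\ge3/2$, Lemma 5.2 also gives $(nh)^{-1/2}\|R\|_2\lesssim r^3+n^{-1}$. By Cauchy–Schwarz, whenever $b=O(1)$,

$$\mathrm{Var}(\hat g_n(t))=\sigma^2|c|^2-2\,\mathrm{Cov}(c^\tau\varepsilon,b^\tau\Delta)+O(r^3+n^{-1}). \tag{5.7}$$

So far (e) has not been used. Under (e), Lemma 5.1 gives $|d|\lesssim n^{-1/2}$, whence

$$|b|\lesssim\sum_i|w_i|+\sqrt n\,|d|\lesssim1,\qquad |\mathrm{Cov}(c^\tau\varepsilon,b^\tau\Delta)|\lesssim\kappa_n\sum_i|w_i|+n^{-1/2}|d|\lesssim\kappa_n+n^{-1}.$$

Moreover $r^3\lesssim n^{-1/2}(nh)^{-1}\le n^{-1}+(nh)^{-2}$. The variance formula follows from (5.7) and Lemma 5.1. The bias formula follows from (5.6), since Taylor's formula and (e) give

$$\langle e_M\rangle-e_M(t)=\tfrac12h^2\sigma_K^2M^{-\gamma_2}\{\epsilon_2(t)+o(1)\}.\qquad∎$$

**Verification of the hypotheses in Section 4** Both systems are orthonormal on $[-1,1]$ with zero integrals. For large $n$, both satisfy $\sum_ip_j(t_i)p_k(t_i)=(n/2)1_{\{j=k\}}$ for $j,k\le M$. Thus $|\ell^{(j)}(u)|^2=(2/n)\sum_{k\le M}p_k^{(j)}(u)^2$, which gives the first part of (c).

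The second part is trivial in Example 1. In Example 2, $v(u)=Q(\cos\pi u)$ for a polynomial $Q$ of degree at most $M$. Let $J$ be the image of $[t-h/2,t+h/2]$ under $u\mapsto\cos\pi u$; it contains $0$ and has length $|J|\asymp h$. Expand $Q$ in the Legendre polynomials of $J$, which are bounded by $1$ and have mean squares $1/(2k+1)$. Cauchy–Schwarz gives

$$v(t)^2=Q(0)^2\le\frac{(M+1)^2}{|J|}\int_JQ^2\lesssim M^2\langle v^2\rangle.$$

To check (i), fix $u$ and $j\le2$. As a sequence in $k$, $k^{5-j}\theta_kp_k^{(j)}(u)$ is a finite linear combination of geometric sequences with ratios of modulus one. It is therefore a constant $m_j(u)$ plus a sequence with bounded partial sums. Summation by parts gives

$$M^{4-j}e_M^{(j)}(u)\to m_j(u)/(4-j).$$

At $u=1/4$ in Example 1, and at $u=1/2$ in Example 2, the sequence is a nonzero constant for one parity of $k$ and zero for the other. So $m_j\neq0$ at that point, and (i) holds with $\gamma_j=4-j$.

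Since $|\theta_k|=k^{-5}$, we have $g\in C^3[0,1]$ and $\sup|e_M^{(j)}|\lesssim M^{j-4}$ for $j\le3$. This gives (d), and also $M^2\sup_I|e_M''-e_M''(t)|\lesssim hM$. As $h^2M^3\asymp n^{3/5-2\nu}$, condition (e) holds exactly when $\nu\ge3/10$.

Finally, pairing consecutive terms shows that $\sum_i(-1)^ig(t_i)=O(1)$. Hence

$$\Delta=\frac1n\sum_i(-1)^i\varepsilon_i+\lambda n^{-1/2}+O(n^{-1}),$$

where the last term is nonrandom. This gives (ii), (b) and $\kappa_n=1/n$. ∎

**Proof of (4.1) and (4.2)** For the cosines, $\sum_ip_k(t_i)=0$, and pairing gives $\sum_i(-1)^ip_k(t_i)=O(k)$. Since $\ell_i(u)=(2/n)\sum_{k\le M}p_k(u)p_k(t_i)$, we obtain $\sum d_i=0$ and $\sum(-1)^id_i=O(M^2/n)$. Also $\sum w_i=1+O(h)$, and pairing gives $\sum(-1)^iw_i=O(h+(nh)^{-1})$. Therefore

$$b\to1,\qquad\mathrm{Cov}(c^\tau\varepsilon,\Delta)=\frac1n\sum_i(-1)^ic_i=o(n^{-1}).$$

Now (5.6) gives (4.1), because $M^{-7/2}+M/n=o(n^{-1/2})$. Likewise (5.7) gives $\mathrm{Var}(\hat g_n(t))=|c|^2+O(n^{-1})$.

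By (c), $Hw=\sum_iw_i\ell(t_i)$ differs from $\langle a\ell\rangle$ by $O(Mr/n)$ in norm. The identity in Lemma 5.1 then yields

$$|c|^2-|w|^2=|\ell(t)|^2-|\langle a\ell\rangle|^2+O(M^2/n^2)=\frac2n\sum_{k\le M}\{p_k(t)^2-\langle ap_k\rangle^2\}+O(n^{-1}).$$

Let $\psi(s)=\int K(u)\cos(su)\,du$. Since $K$ is even, $\langle ap_k\rangle=p_k(t)\psi(\pi kh)+O(h)$ uniformly in $k$. Also $hM\le1$, and $|w|^2=J_K/(nh)+O(n^{-1})$ because $\nu\le1/2$. This proves the expansion in (4.2), with

$$D_n=2\sum_{k\le M,\ k\text{ even}}\{1-\psi(\pi kh)^2\}.$$

We have $|\psi(s)|<1$ for $s\ne0$, and $1-\psi(s)^2\sim\sigma_K^2s^2$ as $s\to0$. So $1-\psi(s)^2\asymp s^2$ on $(0,\pi]$, and $D_n\asymp h^2M^3$. ∎

## References

Glad, I. K. (1998), Parametrically guided non-parametric regression, *Scand. J. Statist.*, **25**, 649-668.

Gut, A. (2005), *Probability: A Graduate Course* (Springer, New York).

Härdle, W., Liang, H. and Gao, J. (2000), *Partially Linear Models* (Physica-Verlag, Heidelberg).

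Hengartner, N., Matzner-Løber, E., Rouvière, L. and Burr, T. (2009), Multiplicative bias corrected nonparametric smoothers, arXiv:0908.0128.

Hjort, N. L. and Glad, I. K. (1995), Nonparametric density estimation with a parametric start, *Ann. Statist.*, **23**, 882-904.

Jones, M. C., Linton, O. and Nielsen, J. P. (1995), A simple bias reduction method for density estimation, *Biometrika*, **82**, 327-338.

Naito, K. (2004), Semiparametric density estimation by local $L_2$-fitting, *Ann. Statist.*, **32**, 1162-1191.

Newey, W. K. (1997), Convergence rates and asymptotic normality for series estimators, *J. Econometrics*, **79**, 147-168.

Tukey, J. W. (1977), *Exploratory Data Analysis* (Addison-Wesley, Reading).

Wang, K. and Lin, L., An adaptive semiparametric estimation for partially linear models, manuscript, Shandong University.
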